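# Convergence order of iterative methods for nonlinear systems: the dimension needed to certify it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order of a multipoint method for nonlinear systems is often derived from scalar Taylor expansions or checked on small systems. We determine how far such a verification is valid, for methods with constant coefficients and matrix weights at simple zeros of analytic maps. For every dimension $n$ there is a threshold $D(n)$: an order $p\le D(n)$ that holds for all systems of $n$ equations holds in every dimension. On the other hand, some methods of Jarratt type have arbitrarily high order in dimension $n$ and only order $D(n)$ in general. We prove that $D(1)=4$ and that $D(n)=\Theta(n\log n)$. Thus $\Theta(p/\log p)$ equations are necessary and sufficient to certify order $p$. The same law holds for Runge–Kutta methods on autonomous systems. The proof also shows that the least degree of a polynomial identity in two variables for real $n\times n$ matrices is $\Theta(n\log n)$.

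**keywords:** Nonlinear systems, iterative methods, convergence order, rooted trees, order conditions, polynomial identities.

## 1 Introduction

Many high order methods for a system $F(x)=0$ come from scalar methods, such as Jarratt's [2], by replacing quotients of derivatives with matrices [3]. Hueso, Martínez and Teruel [1] obtain families of orders four and six in this way. Their error equations treat the Taylor coefficients of $F$ as commuting numbers. For systems these coefficients are multilinear maps, so terms that cancel in one dimension may survive in two, and terms that cancel in two may survive in three.

We ask what the order in dimension $n$ implies about the order in all dimensions. This differs from bounding the order by the number of evaluations, which is the subject of the recent works [4, 5].

The natural language is that of rooted trees, which we take from Butcher's theory of Runge–Kutta methods [6]; see [7] for their use in scalar root finding. It is known from that theory that scalar order conditions are incomplete, and that the terms attached to different trees are independent in a dimension proportional to the order. Linear thresholds also occur for multilinear identities of matrices [8] and of vector fields [9]. The identity tests of [10, 11], applied to dense polynomials in two noncommuting variables, likewise use matrices of size proportional to the degree.

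Our main result is that the dimension needed for order $p$ is sublinear: it is $p/\log p$ up to constant factors. We know of no earlier sublinear sufficient dimension, either for trees or for polynomials in two matrices. Two ingredients of the proof are borrowed. One is the isolation of a word by an automaton [10, 11]. The other is the grouping of the suffixes of a word into monotone chains, as in work on Shirshov's theorem [12]. The new step is Lemma 1, which lets many positions of a word share a vertex of a graph while the word remains the largest one that the graph can spell.

Section 2 defines the methods and identifies the threshold. Section 3 determines its growth. Section 4 gives examples related to [1], section 5 treats Runge–Kutta methods and matrix identities, and section 6 collects the conclusions.

## 2 Iterative methods with constant coefficients

Let $F$ be analytic near a simple zero $\alpha\in\mathbb R^n$, let $x$ be close to $\alpha$, and put $\Gamma=F'(x)^{-1}$. We build vectors, called *corrections*, and matrices, called *weights*, by the following rules.

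1. The vector $0$ is a correction and $I$ is a weight. Both classes are closed under linear combinations with constant real coefficients.
2. A product of weights is a weight, and a weight times a correction is a correction.
3. If $v,v_1,\dots,v_k$ are corrections, then $\Gamma F(x+v)$ is a correction, and the following are weights:
$$\Gamma F'(x+v),\qquad \Gamma F^{(k+1)}(x+v)(v_1,\dots,v_k,\cdot),\qquad \Gamma\int_0^1F'(x+v+tv_1)\,dt .$$
4. If a weight equals a nonzero multiple of $I$ at $x=\alpha$, its inverse is a weight.

A *method* is an iteration $x^+=x+v$, where the correction $v$ is given by finitely many of these rules, independently of $F$ and $n$. Newton's method, methods with a frozen Jacobian and the methods of [1, 2, 3] are included. Formulas involving norms, inner products or coordinatewise divided differences are not.

The *order in dimension $n$*, denoted by $\rho_n$, is the supremum of the integers $p$ such that $x^+-\alpha=O(\|x-\alpha\|^p)$ for all such $F$ and $\alpha$. The *general order* is $\rho_\infty=\inf_n\rho_n$.

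All trees below are rooted and unordered. We write $\bullet$ for a single vertex, and $[\tau_1,\dots,\tau_k]$ for the tree whose root has subtrees $\tau_1,\dots,\tau_k$. Given symmetric $k$-linear maps $c_k:(\mathbb R^n)^k\to\mathbb R^n$ for $k\ge0$, where $c_0=e$ is a vector, define
$$\operatorname{val}(\bullet)=e,\qquad \operatorname{val}([\tau_1,\dots,\tau_k])=c_k(\operatorname{val}\tau_1,\dots,\operatorname{val}\tau_k).$$
A finite linear combination of trees is an *identity in dimension $n$* if its value vanishes for every choice of the $c_k$. Padding with zeros shows that it is then an identity in all smaller dimensions.

A tree is *reduced* if no vertex has exactly one child. Its *degree* $|\tau|$ is its number of leaves. Let $D(n)$ be the least $p$ such that some nonzero combination of reduced trees of degree $p$ is an identity in dimension $n$.

**Theorem 1** *Every method satisfies*
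$$\rho_\infty\ge\min\{\rho_n,D(n)\}.\tag{1}$$
*For all $n$ and $P$ there is a method with $\rho_n\ge P$ and $\rho_\infty=D(n)$ that uses one value of $F$, finitely many values of $F'$, and no inverse other than $\Gamma$. Moreover, $D(1)=4$ and*
$$D(n)\le (n+1)\big(2+\lceil\log_2(n+1)\rceil\big)+1.\tag{2}$$

**Proof:** We begin with (2). Put $m=2+\lceil\log_2(n+1)\rceil$. The reduced trees of degree $m$ whose internal vertices form a chain correspond to the $2^{m-2}$ compositions of $m-1$. Choose distinct ones $\tau_0,\dots,\tau_n$ and consider
$$\sum_\sigma \operatorname{sgn}(\sigma)\,[\tau_{\sigma(0)},[\tau_{\sigma(1)},\dots,[\tau_{\sigma(n)},\bullet]\dots]],\tag{3}$$
where $\sigma$ runs over the permutations of $0,\dots,n$. Its value is an alternating multilinear function of $n+1$ vectors of $\mathbb R^n$, so it vanishes. In each displayed bracket the first subtree has degree $m$, and the second has degree congruent to $1$ modulo $m$. Hence the trees in (3) are distinct, which proves (2).

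In dimension one, the reduced trees of degree at most three have values $e$, $c_2e^2$, $c_2^2e^3$ and $c_3e^3$. The two binary trees of degree four both have value $c_2^3e^4$. Thus $D(1)=4$.

Next we derive the error equation. Replacing $F$ by $F'(\alpha)^{-1}F$ changes no correction or weight, so we may write
$$F(\alpha+h)=h+\sum_{k\ge2}c_k(h,\dots,h),\qquad e=x-\alpha .\tag{4}$$
A reduced tree with one marked leaf defines a linear map, by inserting the argument at that leaf. Its degree in $e$ is positive unless it is the single marked vertex, which gives $I$.

By induction on the rules, every correction is a series of reduced trees and every weight is a series of marked reduced trees, with coefficients independent of $F$ and $n$. Indeed, products substitute a tree for a marked leaf, and inverses, including $\Gamma$, are given by the Neumann series. Rule 3 substitutes tree series into (4) and its derivatives. There are finitely many terms in each degree. Therefore
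$$x^+-\alpha=\sum_{p\ge1}\operatorname{val}(f_p),\tag{5}$$
where $f_p$ is a combination of reduced trees of degree $p$ that depends only on the method.

The maps $c_2,\dots,c_p$ are arbitrary, so $\rho_n$ is the least $p$ for which $f_p$ is not an identity in dimension $n$. No nonzero combination is an identity in all dimensions; this is classical [6], and also follows from Theorem 3 below. Hence $\rho_\infty$ is the least $p$ with $f_p\ne0$. If this number is less than $D(n)$, it equals $\rho_n$. This proves (1).

Finally, for each reduced tree $\tau$ we construct a correction $v_\tau$ whose series is $\tau$ plus terms of higher degree. Take $v_\bullet=\Gamma F(x)$. For $\tau=[\tau_1,\dots,\tau_k]$ take
$$v_\tau=\frac1{k!}\sum_{S\subseteq\{1,\dots,k-1\}}(-1)^{k-1-|S|}\,\Gamma F'\Big(x+\sum_{i\in S}v_{\tau_i}\Big)v_{\tau_k}.$$
The alternating sum retains only terms containing all the $v_{\tau_i}$, and the lowest one is $c_k(v_{\tau_1},\dots,v_{\tau_k})$, as required.

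Working degree by degree, a finite combination of the $v_\tau$ matches any series of reduced trees up to any prescribed degree. Let $f\ne0$ be an identity in dimension $n$ of degree $D(n)$. Match $f-\bullet$ up to degree $\max\{P,D(n)\}$. The resulting method has $\rho_n\ge P$ and $\rho_\infty=D(n)$. □

## 3 Growth of the threshold

**Theorem 2** *There are absolute constants $c,C>0$ such that*
$$c\,n\log n\le D(n)\le C\,n\log n\qquad(n\ge2).$$
*Consequently, the least $n$ for which $\rho_n\ge p$ implies $\rho_\infty\ge p$, for every method of section 2, is $\Theta(p/\log p)$ as $p\to\infty$.*

The upper bound is (2). For the lower bound we treat words first, then products of matrices, and finally trees.

### 3.1 Words

A *terminated word* is a binary word followed by the symbol $\#$. We order terminated words lexicographically, with $\#<0<1$. Tuples of terminated words are also ordered lexicographically.

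We consider directed multigraphs with edges labelled $\#$, $0$ or $1$. They have *origins* $o_1,\dots,o_r$, not necessarily distinct, and distinct *terminals* $b_1,\dots,b_r$. No edge leaves a terminal, and the edges labelled $\#$ are exactly those entering a terminal. A *decomposition* is a sequence of walks $P_1,\dots,P_r$ that together use every edge exactly once, with $P_i$ going from $o_i$ to some terminal.

**Lemma 1** *Let $W_1,\dots,W_r$ be terminated words of total length at most $M$, where $M\ge4$. There is such a graph, with at most $C_1(r+M/\log M)$ vertices for an absolute constant $C_1$, that has the following properties.*

*(a) There is a decomposition in which $P_i$ spells $W_i$ and ends at $b_i$, for every $i$.*

*(b) If a decomposition spells a tuple greater than or equal to $(W_1,\dots,W_r)$, then $P_i$ spells $W_i$ and ends at $b_i$, for every $i$.*

**Proof:** Put $K=\lfloor\frac12\log_2M\rfloor$ and $\Lambda=3K^2$. Number the positions of the concatenation $W_1\cdots W_r$. Let $a_j$ be the symbol at position $j$, and let $s_j$ be the word from position $j$ through the first $\#$ at or after it. Thus $s_j=a_js_{j+1}$ when $a_j\ne\#$.

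*Step 1. Ranks.* A word has period $\pi$ if any two of its letters at distance $\pi$ agree. Let $\mathcal N$ be the set of binary words of length at most $\Lambda$ that have a period at most $K$. It contains the empty word and is closed under taking prefixes and suffixes.

Add two auxiliary symbols, ordered by $\bot<\#<0<1<\top$, and set
$$\mathcal C=\{ub:\ u\in\mathcal N,\ b\in\{\bot,\#,0,1,\top\},\ ub\notin\mathcal N\}.$$
Every word $y\notin\mathcal N$ has exactly one prefix in $\mathcal C$, its *head* $h(y)$. Heads have length at most $\Lambda+1$. Number $\mathcal C$ increasingly, and let $\varphi(y)$ be the number of $h(y)$. The function $\varphi$ is nondecreasing on terminated words.

For $a\in\{0,1\}$ and $y\notin\mathcal N$, the word $a\,h(y)$ is not in $\mathcal N$. Hence $\varphi(ay)=m_a(\varphi(y))$ for a nondecreasing function $m_a$.

Every element $ay\in\mathcal C$ occurs in the image of $m_a$. Indeed, either $y\in\mathcal C$, or $y\in\mathcal N$ and $y\#\in\mathcal C$. The elements of $\mathcal C$ beginning with $a$ have consecutive numbers, so
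$$m_a(k+1)-m_a(k)\in\{0,1\}.\tag{6}$$

Call a position $j$ with $a_j\neq\#$ *flat* if $|h(s_j)|\le|h(s_{j+1})|$. Put $\epsilon_j=1$ if $j$ is flat, and $\epsilon_j=0$ otherwise.

Suppose that $j$ is flat and $h(s_{j+1})=ub$. Since $u\bot<ub<u\top$, both neighbours of $ub$ in $\mathcal C$ begin with $u$. Also, $h(s_j)$ is a prefix of $a_ju$. Therefore
$$m_{a_j}(k-1)=m_{a_j}(k)=m_{a_j}(k+1),\qquad k=\varphi(s_{j+1}).\tag{7}$$

*Step 2. Long periodic parts.* Call $j$ *periodic* if $h(s_j)$ is binary and has a period at most $K$. This head then has length $\Lambda+1$. A *stretch* is a maximal interval of periodic positions. If $a_j\ne\#$ and either $j$ or $j+1$ is periodic, then $|h(s_{j+1})|=\Lambda+1$, so $j$ is flat.

By the theorem of Fine and Wilf [13], a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Hence, if two factors with periods at most $K$ overlap in at least $2K$ letters, their union has a period at most $K$. This has two consequences.

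First, along each stretch the heads repeat with some period $\pi\le K$.

Second, each stretch is followed by at least $\Lambda+1-2K\ge K^2$ nonperiodic positions. Otherwise the head at its last position would overlap a later periodic head in at least $2K$ letters, and the stretch could be extended. So there are at most $M/K^2$ stretches.

*Step 3. A clock.* Call $j$ *admissible* if it is flat and $j+1$ is not periodic. In particular, the last position of a stretch is admissible.

Divide the positions into consecutive windows of length $K$, the last possibly shorter. The *ticks* are the first and last admissible positions of each window, together with all positions carrying $\#$. Let $T_j$ be the number of ticks smaller than $j$. Then $T$ is constant on each stretch, and
$$0\le T_{j+1}-T_j\le\epsilon_j\qquad(a_j\ne\#).\tag{8}$$

We claim that
$$j<j'\text{ nonperiodic and }T_j=T_{j'}\quad\Longrightarrow\quad h(s_j)\ne h(s_{j'}).\tag{9}$$
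There is no tick in $[j,j')$, so the two positions belong to the same word.

Suppose that $[j,j')$ contains an admissible position. The first and last admissible positions of its window lie outside $[j,j')$, so $j'-j<K$. Equal heads could not contain $\#$, because $s_j$ and $s_{j'}$ have different lengths. They would therefore be binary with period $j'-j$, making $j$ periodic, a contradiction.

Suppose instead that $[j,j')$ contains no admissible position. Then it contains no periodic position, and hence no flat position. The lengths of the heads strictly decrease from $j$ to $j'$. This proves (9).

*Step 4. The graph.* Define the *level* of position $j$ by
$$\ell_j=T_j+\varphi(s_j).$$
The vertex $q_j$ of a nonperiodic position is the integer $\ell_j$. A stretch of period $\pi$ receives at most $\pi$ new vertices of its own, and its positions are assigned to them according to their residues modulo $\pi$. Positions assigned to the same vertex have the same level, which we call the level of that vertex.

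Edge $j$ has label $a_j$ and starts at $q_j$. It ends at $q_{j+1}$ if $a_j\ne\#$, and at $b_i$ if $j$ is the last position of $W_i$. The origin $o_i$ is the vertex of the first position of $W_i$. Property (a) is immediate.

There are at most $r+2\lceil M/K\rceil$ ticks, and at most $M/K$ vertices belonging to stretches. Moreover,
$$|\mathcal C|\le5\cdot2^{K+1}(\Lambda+1)=O(\sqrt M\log^2M).$$
The number of integer vertices is at most the number of ticks plus $|\mathcal C|$. This gives the stated bound on the size of the graph.

*Step 5. A bound for walks.* Suppose that a walk starts at a vertex of level $\ell$, uses only edges numbered at least $t$, and ends at a terminal. We claim that the word $y$ it spells satisfies
$$\varphi(y)\le\ell-T_t.\tag{10}$$
We use induction on the length of the walk. Let $j\ge t$ be its first edge. If $a_j=\#$, then $y=s_j$ and $\varphi(y)=\ell-T_j\le\ell-T_t$.

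Otherwise $y=a_jy'$, and induction gives $\varphi(y')\le\varphi(s_{j+1})+T_{j+1}-T_t$. If $\varphi(y')\le\varphi(s_{j+1})$, then $\varphi(y)\le\varphi(s_j)\le\ell-T_t$. If not, (6), (7) and (8) give
$$\varphi(y)-\varphi(s_j)\le\varphi(y')-\varphi(s_{j+1})-\epsilon_j\le T_j-T_t,$$
which is (10).

*Step 6. The next edge is forced.* Let $t$ be nonperiodic. Consider a walk as in Step 5 that starts at $q_t$ and spells a word $y\ge s_t$. We show that its first edge $j$ has the same label and endpoints as edge $t$.

Assume $j\ne t$. Then $j>t$ is nonperiodic and $\ell_j=\ell_t$. By (9),
$$\delta:=T_j-T_t=\varphi(s_t)-\varphi(s_j)>0 .$$
Monotonicity of $\varphi$ and (10) give $\varphi(y)=\varphi(s_t)$, so $a_j=a_t$. This symbol is not $\#$, since $s_j\ne s_t$. Write $y=a_ty'$, with $y'\ge s_{t+1}$. Applying (10) to the rest of the walk gives
$$\varphi(s_{t+1})-\varphi(s_{j+1})\le T_{j+1}-T_t=\delta+(T_{j+1}-T_j).\tag{11}$$

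On the other hand, $m_{a_t}$ rises by $\delta$ between $\varphi(s_{j+1})$ and $\varphi(s_{t+1})$. By (7), its first step there is zero if $\epsilon_j=1$, and its last step is zero if $\epsilon_t=1$. If both occur, they are different steps, because $\delta>0$. By (6),
$$\varphi(s_{t+1})-\varphi(s_{j+1})\ge\delta+\epsilon_j+\epsilon_t.\tag{12}$$

Comparing (8), (11) and (12), we obtain $\epsilon_t=0$, $T_{j+1}-T_j=\epsilon_j$, and equality in (11). Thus $T_{t+1}=T_t$ and $\ell_{j+1}=\ell_{t+1}$.

Since $t$ is not flat, $t+1$ is not periodic. If $j+1$ were periodic, $j$ would be flat but not a tick, contrary to $T_{j+1}-T_j=\epsilon_j$. So $q_{j+1}$ and $q_{t+1}$ are the same integer vertex, as claimed.

*Step 7. Proof of (b).* Traverse the walks of the given decomposition in order. We show by induction that its $t$-th edge is edge $t$, after exchanging edges with the same label and endpoints.

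Suppose that this holds for the first $t-1$ edges. The current walk is then at $q_t$, and only edges numbered at least $t$ remain. By the hypothesis of (b), the rest of the current walk spells a word at least $s_t$. If $t$ is nonperiodic, Step 6 applies.

Let $t$ belong to a stretch with last position $t^*$. The unused edges leaving $q_t$ have the same label and endpoints as edge $t$, except possibly edge $t^*$. If $t<t^*$ and the walk took edge $t^*$, it would leave the vertices of this stretch. No unused edge enters them from outside, and no later walk starts there. Edge $t$ would then never be used, which is impossible. This completes the induction. □

### 3.2 Products of matrices

For matrices $X_0,X_1$ and a binary word $w=a_1\cdots a_l$, put $X_w=X_{a_1}\cdots X_{a_l}$. The empty word gives $I$.

**Lemma 2** *Let $\gamma(\sigma;w_1,\dots,w_r)$ be real numbers, not all zero, indexed by permutations $\sigma$ of $1,\dots,r$ and by binary words with $\sum_i(|w_i|+1)\le M$, where $M\ge4$. For some $d\le C_1(r+M/\log M)$ there are real $d\times d$ matrices $X_0,X_1$, rows $u_i$ and columns $v_i$ such that*
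$$\sum\gamma(\sigma;w_1,\dots,w_r)\prod_{i=1}^r u_iX_{w_i}v_{\sigma(i)}\ne0.\tag{13}$$

**Proof:** Among the indices with nonzero coefficient, choose one for which $(w_1\#,\dots,w_r\#)$ is least. Call its permutation $\sigma_0$, and apply Lemma 1 to this tuple.

Index the coordinates by the nonterminal vertices, and let the entries of $X_0,X_1$ be independent indeterminates. Let $u_i$ be the unit row at $o_i$. Let $v_{\sigma_0(i)}$ be the unit column at the source of the edge entering $b_i$.

Consider the monomial that has one factor $(X_a)_{qq'}$ for each edge from $q$ to $q'$ with label $a\in\{0,1\}$. Each occurrence of it in the expansion of (13) gives a decomposition of the graph, once the edges labelled $\#$ are appended. If its coefficient $\gamma$ is nonzero, the tuple spelled is at least the chosen one. By Lemma 1(b), its index is then the chosen index.

By Lemma 1(a), that index does contribute. The coefficient of the monomial is therefore a positive integer times a nonzero $\gamma$. So (13) is a nonzero polynomial, and it is nonzero at some real point. □

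### 3.3 Trees

**Theorem 3** *There is an absolute constant $C_2$ such that, for $N\ge2$ and $n\ge C_2N/\log N$, no nonzero linear combination of trees with at most $N$ vertices is an identity in dimension $n$.*

**Proof:** Let $f=\sum a(\tau)\tau\ne0$. Multiplying all the $c_k$ by a common factor separates trees with different numbers of vertices. We may therefore assume that all trees in $f$ have the same number.

Put $\kappa=\lceil\frac14\log_2N\rceil$. Call a tree *small* if it has at most $\kappa$ vertices. Let $S$ be the vector space with a basis vector $e_\theta$ for each small tree $\theta$. Counting plane trees gives $\dim S\le4^\kappa\le4\sqrt N$. Whenever $\theta=[\theta_1,\dots,\theta_s]$ is small, including $\theta=\bullet$ for $s=0$, we prescribe
$$c_s(e_{\theta_1},\dots,e_{\theta_s})=e_\theta.\tag{14}$$
Small trees then have independent values. This settles the case in which the trees of $f$ are small, so assume that they are not.

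A vertex is *large* if its subtree is not small. The *type* of a large vertex is the pair $(\theta,b)$, where $b$ is its number of large children, and $\theta$ is its subtree after the subtrees of those children are deleted. A large vertex is *ordinary* if $b=1$, and *special* otherwise.

Fix a tree $\tau_0$ with $a(\tau_0)\ne0$, and let $r$ be its number of special vertices. Those with $b=0$ have disjoint subtrees with more than $\kappa$ vertices each, and those with $b\ge2$ are fewer. Hence $r\le2N/\kappa$.

Give each special vertex $\nu$ of $\tau_0$, of type $(\theta,b)$, the *slots* $(\nu,1),\dots,(\nu,b)$, one for each large child. Add a slot $0$ above the root. From each slot a possibly empty chain of ordinary vertices leads down to a special vertex. This is a bijection, so there are $r$ slots.

Encode a tree $\theta=[\theta_1,\dots,\theta_s]$ by the binary word
$$\langle\theta\rangle=0\langle\theta_1\rangle\cdots\langle\theta_s\rangle1,$$
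using a fixed ordering of the subtrees. A concatenation of these codes determines the corresponding sequence of trees.

We now work in $S\oplus\mathbb R^d$. Take $d\times d$ matrices $X_0,X_1$ and a row $u_i$ for each slot $i$. For each special vertex $\nu$ of $\tau_0$, take a column $v_\nu$ and a scalar $z_\nu$.

Let $\theta_1,\dots,\theta_s$ be small, put $\theta=[\theta_1,\dots,\theta_s]$, and let $y_1,\dots,y_b\in\mathbb R^d$. In the cases not covered by (14), define $c_{s+b}(e_{\theta_1},\dots,e_{\theta_s},y_1,\dots,y_b)$ to be
$$X_{\langle\theta\rangle}y_1\quad\text{if }b=1,\qquad\qquad
\sum_{\nu\text{ of type }(\theta,b)}z_\nu v_\nu\sum_{\pi}\prod_{i=1}^b\big(u_{(\nu,i)}\,y_{\pi(i)}\big)\quad\text{if }b\ne1,$$
where $\pi$ runs over the permutations of $1,\dots,b$. These prescriptions determine symmetric multilinear maps, and $\operatorname{val}(f)\in\mathbb R^d$.

Consider the coefficient of $\prod_\nu z_\nu$ in $u_0\operatorname{val}(f)$. A contribution from a tree $\tau$ is specified by a type-preserving bijection between its special vertices and those of $\tau_0$, together with an assignment of their large children to slots. The contribution equals
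$$a(\tau)\prod_{\text{slots }i}u_iX_{w_i}v_{\sigma(i)} .$$
Here $w_i$ concatenates the codes of the types along the chain below slot $i$, and $\sigma(i)$ is the special vertex at the end of that chain.

The data $(\sigma;(w_i))$ determine $\tau$, so contributions of different trees cannot cancel. The tree $\tau_0$ contributes. Each code uses two letters per vertex, so $\sum_i(|w_i|+1)\le2N+r\le3N$.

Thus this coefficient has the form (13), with numbers $\gamma$ that are not all zero and do not depend on $d$, $X_0$, $X_1$, the rows or the columns. By Lemma 2 it can be made nonzero. Suitable real $z_\nu$ then give $\operatorname{val}(f)\ne0$, in dimension at most
$$4\sqrt N+C_1\Big(\frac{2N}{\kappa}+\frac{3N}{\log(3N)}\Big)=O\Big(\frac N{\log N}\Big).$$
□

**Proof of Theorem 2:** A reduced tree of degree $p$ has fewer than $2p$ vertices. For $p=D(n)$, Theorem 3 gives $n<2C_2\,p/\log(2p)$. This implies $p\ge c\,n\log n$, and (2) supplies the upper bound. By Theorem 1, dimension $n$ certifies order $p$ exactly when $D(n)\ge p$. The last assertion follows. □

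## 4 Examples

**Scalar proofs that remain valid.** Since $D(1)=4$, a scalar derivation of order four, of the kind given in [1], proves order at least four for systems.

Order six needs a further argument, which is available for the three-step structure used in [1]. Suppose that a method $z$ has scalar order exactly four, and that $x^+=z-G\Gamma F(z)$ has scalar order six, where $G$ is a weight. With the normalization (4),
$$x^+-\alpha=(I-G\Gamma)(z-\alpha)+O(\|e\|^8).$$
There is just one marked reduced tree of each of the degrees zero and one in $e$. Hence
$$I-G\Gamma=\beta_0I+\beta_1c_2(e,\cdot)+O(\|e\|^2),$$
with constants $\beta_0,\beta_1$ independent of the dimension. Scalar order six forces $\beta_0=\beta_1=0$, so the general order is six.

**A scalar proof that fails.** Let $\Phi(x)$ be the result of two Newton steps, and $\Psi(x)$ the result of three Newton steps with the Jacobian frozen at $x$. Their leading errors are $A(e)$ and $4B(e)$, where
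$$A(e)=c_2\big(c_2(e,e),c_2(e,e)\big),\qquad B(e)=c_2\big(e,c_2(e,c_2(e,e))\big).$$
The method $x^+=(4\Phi(x)-\Psi(x))/3$ has error $\frac43(A-B)+O(\|e\|^5)$. Its scalar order is therefore at least five.

Now apply it to the two hyperbolas studied in [1],
$$(x_1-3)^2-16x_2^2=1,\qquad x_1^2-x_2^2=1.$$
At each of the four roots,
$$c_2(u,v)=Q\begin{pmatrix}u_1v_1\\u_2v_2\end{pmatrix},\qquad
Q^{-1}=\begin{pmatrix}2\alpha_1+\frac25&0\\ \frac25&2\alpha_2\end{pmatrix}.$$
For $e=(1,0)^T$ we obtain $A-B=Q_{21}^2\,(0,Q_{22})^T\ne0$. On this system the order is exactly four.

**Planar systems do not certify order eight.** In (3) take $n=2$ and the trees $\bullet$, $[\bullet,\bullet]$ and $[\bullet,\bullet,\bullet]$. The six resulting trees are distinct and have degree seven, so $D(2)\le7$. By Theorem 1, some method has order at least eight on every system of two equations, and general order at most seven.

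## 5 Runge–Kutta methods and matrix identities

**Theorem 4** *(i) The least $n$ such that every Runge–Kutta method of order at least $p$ on all autonomous systems in $\mathbb R^n$ has order at least $p$ in every dimension is $\Theta(p/\log p)$ as $p\to\infty$.*

*(ii) The least degree of a nonzero real polynomial in two noncommuting variables that vanishes on all pairs of real $n\times n$ matrices is $\Theta(n\log n)$ as $n\to\infty$.*

**Proof:** (i) We use two classical facts from [6, Chapter 3]. For $y'=g(y)$, the coefficient of $h^N$ in the local error is a combination of the trees with $N$ vertices, evaluated at $c_k=g^{(k)}(y)$. Its coefficients are nonzero multiples of the differences between the elementary weights of the method and their exact values. Moreover, the elementary weights of a Runge–Kutta method can be prescribed arbitrarily on any finite set of trees.

The first fact and Theorem 3 give sufficiency. For necessity, let $2D(n)\le p$. Take a nonzero identity in dimension $n$ of degree $D(n)$, and keep one nonzero component with a fixed number of vertices. This component is again an identity, with at most $p$ vertices. Prescribe it as the only term of the local error through $h^p$. The resulting method has order at least $p$ in dimension $n$, but not in general. Now use (2).

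(ii) Lemma 2 with $r=1$ shows that a nonzero polynomial of degree $L$ is nonzero on some pair of matrices of size $O(L/\log L)$. This gives the lower bound.

For the upper bound, the Amitsur–Levitzki theorem [8] states that
$$\sum_\sigma\operatorname{sgn}(\sigma)\,Y_{\sigma(1)}\cdots Y_{\sigma(2n)}=0$$
for all $n\times n$ matrices $Y_i$. Substitute for the $Y_i$ distinct words of length $\lceil\log_2(2n)\rceil$ in two variables. The resulting monomials are distinct, so this is a nonzero identity of degree $2n\lceil\log_2(2n)\rceil$. □

## 6 Conclusions

For methods with constant coefficients at simple zeros, scalar expansions certify every order up to four, and no higher order without additional structure. No fixed dimension certifies all orders. Systems of $n$ equations certify exactly the orders up to $D(n)=\Theta(n\log n)$, and above this threshold the order in dimension $n$ can exceed the general order by an arbitrary amount.

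We have not optimized the constants. We leave open the exact values of $D(n)$ for $n\ge2$ and the existence of the limit of $D(n)/(n\log n)$.
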